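\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newcommand{\av}{\operatorname{av}}
\newcommand{\Wp}{\mathcal{W}_p(\mathbb{R}^d)}

\title{Convergence of Consecutive Averaging in Wasserstein Space\\ Using Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A curve of probability measures can be built from finitely many snapshots by repeatedly taking midpoints along optimal transport geodesics. Banerjee, Lee, Sharon and Moosm\"uller showed that this procedure, the Wasserstein Lane--Riesenfeld algorithm, converges to a continuous curve, with error $\mathcal{O}(2^{-R})$ after $R$ refinements. We give a simpler proof. Each measure receives a time stamp, and the stamped measures are ordered so that an average lies between the two terms averaged. The algorithm is then monotone, and its error is read off from the stamps. This replaces the contractivity estimate, the displacement estimate, the comparison of consecutive interpolants and the sum over levels in the existing proof. It also gives an explicit constant and a Lipschitz limit.
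\end{abstract}

\section{INTRODUCTION}

In trajectory inference, a population is observed at finitely many times, and one looks for a continuous curve of probability measures that follows the observations. The \emph{Wasserstein Lane--Riesenfeld (WLR)} algorithm of \citet{BLSM} produces such a curve by running the B-spline algorithm of \citet{LR} with Wasserstein midpoints in place of arithmetic means. Their Theorem~1 states that WLR converges uniformly to a continuous curve at the rate $\mathcal{O}(2^{-R})$.

Their proof adapts results on manifold-valued subdivision. With those results written out, it consists of four estimates:
\begin{enumerate}
\item[(i)] \emph{contractivity}: a refinement halves the bound on the distance between neighbors \citep[Theorem~3.1]{DSa};
\item[(ii)] \emph{displacement safety}: a refinement moves each point by at most a multiple of that bound, by an induction that uses (i) \citep[Theorem~3.2]{DSa};
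\item[(iii)] a bound, from (i) and (ii), on the distance between the interpolants of consecutive levels \citep[Theorem~3.6]{DSb};
\item[(iv)] the summation of (iii) over all later levels.
\end{enumerate}
The compact account of \citet[Lemma~4 and Example~6]{Wal} also rests on contractivity, displacement safety and summation, as does the criterion for complete metric spaces of \citet[Theorem~4.9]{DS25}. For corner cutting in Euclidean space, studied by \citet{dB} and \citet{GQ}, an elementary proof is due to \citet[Theorem~2.8]{CDR}. They show that all polygons share a Lipschitz constant, bound the distance between consecutive polygons by an interpolation error formula, and again sum over the levels.

Our proof combines two known devices. The first is to refine parameter values together with the points. We take it, along with the Lipschitz bound it yields within each level, from the corner cutting papers just cited. The second is the order on pairs (point, real number) used by \citet{Eke} for his variational principle, which goes back to \citet{BP}. What we add is that the Lane--Riesenfeld algorithm is monotone in this order \emph{from one level to the next}. We have not seen this observation in the subdivision literature.

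This note contributes the following.
\begin{enumerate}
\item We prove the full theorem of \citet{BLSM} from one fact: an average lies between the two terms averaged. The only results quoted are the existence of optimal plans and that the Wasserstein space is a complete metric space.
\item The proof allows arbitrary choices among optimal plans. It gives a Lipschitz limit, an explicit error constant, and an error bound at the grid points that is attained.
\end{enumerate}

Section~\ref{sec:prelim} fixes the definitions and Section~\ref{sec:main} contains the proof. Section~\ref{sec:ext} treats the finite-list form of the algorithm, sharpness, and other spaces.

\section{PRELIMINARIES}\label{sec:prelim}

\subsection{Optimal transport and geodesic averages}

Fix $1\le p<\infty$. Let $\Wp$ be the set of probability measures on $\mathbb{R}^d$ with finite $p$-th moment, and let
\[
W_p(\mu,\mu')^p=\inf_\gamma\int\|x-y\|^p\,d\gamma(x,y),
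\]
where $\gamma$ ranges over the couplings of $\mu$ and $\mu'$. The infimum is attained, and $W_p$ is a complete metric on $\Wp$ \citep[Theorems~4.1 and~6.18]{Vil}.

Given an optimal plan $\gamma$, put $\pi_\alpha(x,y)=(1-\alpha)x+\alpha y$ and $\av_\alpha(\mu,\mu')=(\pi_\alpha)_\sharp\gamma$. As $\alpha$ runs from $0$ to $1$, this average runs from $\mu$ to $\mu'$. Since $\pi_\beta-\pi_\alpha=(\beta-\alpha)(y-x)$, the coupling $(\pi_\alpha,\pi_\beta)_\sharp\gamma$ shows that
\begin{equation}\label{eq:geo}
W_p\big(\av_\alpha(\mu,\mu'),\av_\beta(\mu,\mu')\big)\le(\beta-\alpha)\,W_p(\mu,\mu'),
\qquad 0\le\alpha\le\beta\le1 .
\end{equation}
As in the convergence analysis of \citet{BLSM}, averages are exact: the numerical cutoff for small masses in their implementation is not applied.

\subsection{Refinement by consecutive averaging}\label{sec:wlr}

The input consists of measures $\mu_{t_0},\dots,\mu_{t_T}\in\Wp$ and a degree $M\ge1$. Set $\nu^{(0)}_j=\mu_{t_j}$, and extend this sequence to all $j\in\mathbb{Z}$ by repeating its two ends, as in Appendix~A of \citet{BLSM}. (Their Algorithm~1 stores a finite part of each sequence and renumbers it; see Section~\ref{sec:ext}.) The sequence $\nu^{(R+1)}$ is obtained from $\nu^{(R)}$ by one \emph{doubling} followed by $M$ \emph{rounds of averaging}. These operations act on a sequence $y$ by
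\[
\text{doubling:}\quad y'_{2j}=y'_{2j+1}=y_j,
\qquad\qquad
\text{round:}\quad y'_j=\av_{1/2}(y_j,y_{j+1}).
\]
The piecewise geodesic interpolant of level $R$ is
\begin{equation}\label{eq:interp}
N^{(R)}\big((j+\alpha)2^{-R}\big)=\av_\alpha\big(\nu^{(R)}_j,\nu^{(R)}_{j+1}\big),
\qquad j\in\mathbb{Z},\quad 0\le\alpha\le1 .
\end{equation}
Any optimal plan may be used for each midpoint and for each piece of each interpolant.

\section{CONVERGENCE THROUGH MONOTONICITY}\label{sec:main}

The following is Theorem~1 of \citet{BLSM}, with the constant made explicit and continuity strengthened to a Lipschitz bound.

\begin{thm}\label{thm:main}
Let $L=\max_j W_p(\nu^{(0)}_j,\nu^{(0)}_{j+1})$ and $C=(M+1)L/2$. The interpolants $N^{(R)}$ converge uniformly to an $L$-Lipschitz curve $N^{(\infty)}\colon\mathbb{R}\to\Wp$, and
\begin{equation}\label{eq:rate}
W_p\big(N^{(\infty)}(t),N^{(R)}(t)\big)\le\frac{C}{2^{R-1}}
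\qquad\text{for all } t\in\mathbb{R},\ R\ge0 .
\end{equation}
\end{thm}

\begin{proof}
\emph{Stamps.} Put $c=(M-1)/2$. Run the algorithm on pairs (measure, time stamp), starting from $z^{(0)}_j=(\nu^{(0)}_j,\,j-c)$. The measures are averaged as before and the stamps linearly. By induction, $z^{(R)}_j$ has stamp $(j-c)2^{-R}$: doubling and the first round insert midpoints, which turns these stamps into $(j-2c)2^{-R-1}$, and each of the other $2c$ rounds adds $2^{-R-2}$. The interpolant \eqref{eq:interp} of the pairs is therefore
\[
Z^{(R)}(t)=\big(N^{(R)}(t),\;t-c\,2^{-R}\big).
\]

\emph{Order.} Write
\[
(\mu,s)\preceq(\mu',s')\qquad\text{if}\qquad W_p(\mu,\mu')\le L\,(s'-s).
\]
This relation is reflexive, and it is transitive by the triangle inequality. If $z\preceq z'$, then \eqref{eq:geo} gives $\av_\alpha(z,z')\preceq\av_\beta(z,z')$ for $\alpha\le\beta$, because the difference of the stamps is also multiplied by $\beta-\alpha$. So a round turns a $\preceq$-increasing sequence $y$ into a sequence $y'$ with
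\begin{equation}\label{eq:interlace}
y_j\preceq y'_j\preceq y_{j+1}\preceq y'_{j+1}.
\end{equation}
That is, the sequence stays increasing and each entry moves up. Doubling also keeps a sequence increasing, and $z^{(0)}$ is increasing by the choice of $L$. Hence every $z^{(R)}$ and every $Z^{(R)}$ is increasing, and $z^{(R)}_j\preceq z^{(R+1)}_{2j}$.

\emph{Limit.} For $r\ge R$, $a\in2^{-R}\mathbb{Z}$ and $t\ge a$, we thus have $Z^{(R)}(a)\preceq Z^{(r)}(a)\preceq Z^{(r)}(t)$. Reading off the stamps gives
\begin{equation}\label{eq:key}
W_p\big(N^{(R)}(a),N^{(r)}(t)\big)\le L\big(t-a+c\,2^{-R}\big).
\end{equation}
Given $t$, choose $a$ with $0\le t-a<2^{-R}$. Then all $N^{(r)}(t)$ with $r\ge R$ lie in one closed ball of radius $(1+c)L2^{-R}=C2^{-R}$. As $R$ is arbitrary, the sequence is Cauchy. Its limit $N^{(\infty)}(t)$ exists by completeness and lies in the same ball, which proves \eqref{eq:rate}. Finally, that $Z^{(r)}$ is increasing means exactly that $N^{(r)}$ is $L$-Lipschitz, and this passes to the limit.
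\end{proof}

\section{EXTENSIONS AND SHARPNESS}\label{sec:ext}

\paragraph{Finite lists}
Algorithm~1 of \citet{BLSM} works with finite lists numbered from $0$. After doubling, it adds some number $k$ of copies of each end, and each round then shortens the list by one. The copies serve to keep the two ends interpolated, which requires $k\ge M-1$. The list length $2^R(T+M-1)+2-M$ reported in their Appendix~B corresponds to $k=M-1$.

For any fixed $k\ge M-1$, this is the scheme of Section~\ref{sec:wlr} with shifted indices. Indeed, the padded list begins and ends with at least $M+1$ equal entries, and a round uses up at most one of them at each end. So before each of the $M$ rounds the first two entries agree, as do the last two, and the round commutes with extending the list by constants. An index shift $o$ becomes $2o+k$ in one refinement, so the shift at level $R$ is $k(2^R-1)$. The interpolant of the finite list, extended by constants, is therefore
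\[
\widehat N^{(R)}(t)=N^{(R)}\big(t-k+k2^{-R}\big).
\]
Since $N^{(\infty)}$ is $L$-Lipschitz, \eqref{eq:rate} gives
\[
W_p\big(N^{(\infty)}(t-k),\widehat N^{(R)}(t)\big)\le(M+1+k)\,L\,2^{-R}.
\]
Thus Theorem~\ref{thm:main} holds for the finite lists with $C=(M+1+k)L/2$. For $k=M-1$ this is $C=ML$.

\paragraph{Sharpness}
Taking $t=a=j2^{-R}$ and letting $r\to\infty$ in \eqref{eq:key} bounds the error of the computed measures themselves:
\begin{equation}\label{eq:grid}
W_p\big(\nu^{(R)}_j,N^{(\infty)}(j2^{-R})\big)\le\frac{M-1}{2}\,L\,2^{-R}.
\end{equation}
This bound is attained. Let $T\ge M$ and $\mu_{t_j}=\delta_{je}$ for a unit vector $e$, so that $L=1$. The entries with indices $0,\dots,M$ at one level depend only on the entries with those indices at the previous level. Among them, the measure with stamp $s$ is therefore always $\delta_{(s+c)e}$. In particular $\nu^{(R)}_0=\delta_{c(1-2^{-R})e}$, and \eqref{eq:grid} is an equality at $j=0$ for every $R$. So for $M\ge2$ and the parametrization \eqref{eq:interp}, neither the rate $2^{-R}$ nor the linear growth of $C$ in $M$ can be improved.

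\paragraph{Other spaces and weights}
The proof uses only completeness and \eqref{eq:geo}, so it holds in every complete geodesic metric space. Rounds $2,\dots,M$ may also use fixed weights $\alpha_2,\dots,\alpha_M\in[0,1]$ in place of $1/2$. Round $m$ then adds $\alpha_m2^{-R-1}$ to the stamps, and the same proof applies with $c=\alpha_2+\dots+\alpha_M$ and $C=(1+c)L$.

\section{CONCLUSIONS}

The convergence of WLR and its rate follow from the interlacing \eqref{eq:interlace}. The only calculation is the action of the algorithm on an arithmetic progression. The bounds that the earlier proof obtains separately in (i) and (ii) are two instances of one relation, $z^{(R)}_j\preceq z^{(R)}_{j+1}$ and $z^{(R)}_j\preceq z^{(R+1)}_{2j}$. Because the relation is transitive, any two levels are compared directly, and steps (iii) and (iv) are not needed.

The method requires weights in $[0,1]$, since an extrapolated point need not lie between its two parents. It therefore does not apply to the four-point scheme, which \citet{BLSM} discuss separately from their theorem. For such schemes the criterion of \citet{DSb,DS25} remains the appropriate tool.

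\end{document}
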